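# A Square-Root Law for Linear Thresholds in Partially Observable Restless Bandits with Stationary Initial Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies restless bandits in which each of $N$ arms is a finite Markov chain that evolves independently of the actions, offers nonnegative rewards, and is observed only when played. The player selects $M$ arms at a time, rewards are discounted by $\beta$, and all initial beliefs are stationary. Liu (2025) obtains a computable approximation of the Whittle index by replacing the decision boundary with a hyperplane. We determine, up to logarithmic factors, what the best hyperplane can guarantee. Let $H=1/(1-\beta)$. We construct an arm with $O(\sqrt H\log H)$ states on which *every* hyperplane yields, at the stationary belief, only an $O(\log^2H/\sqrt H)$ fraction of the Whittle index. Conversely, every arm has a hyperplane, computed from an optimal stopping problem, that yields at least a $1/(8\sqrt H)$ fraction. The same law holds for the value of Whittle's relaxation, with $H$ replaced by $\min\{H,N/M\}$. For the immediate-reward hyperplane used by Liu, the worst-case fraction has order $1/H$, and three states suffice to attain it.

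## 1. Introduction

A multi-armed bandit asks a player to divide limited attention among several random processes, where each choice brings both reward and information. The best-known solutions give every process a priority index. We first recall these indices and the linear approximation whose limits we study.

### 1.1. Gittins and Whittle Indices

When unplayed arms are frozen and one arm is played at a time, an index policy is optimal (Gittins 1979). Whittle (1988) considered the restless multi-armed bandit (RMAB), whose arms keep moving. He required the limit on the number of plays to hold only on average, which separates the problem into single-arm problems with a subsidy for passivity. The Whittle index of a state is the subsidy at which the two actions are equally good there.

### 1.2. Partial Observability and Linearization

If an arm is a $K$-state chain seen only when played, its state for decision making is a belief vector. For $K=2$, a single point separates active from passive beliefs, and the index has a closed form (Liu and Zhao 2010). For $K>2$, the boundary is generally unavailable.

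Liu (2025) replaces this boundary with a level set of the expected immediate reward and evaluates the resulting threshold policy exactly. His notion of *relaxed indexability* allows any threshold function, and he lists the systematic study of these functions as future work. We ask how much is gained by choosing the best linear function for each arm.

### 1.3. Main Results

Throughout, rewards are nonnegative and initial beliefs are stationary. Put $H=1/(1-\beta)$ and $h=\min\{H,N/M\}$.

First, we construct an arm on which all linear threshold policies are inefficient (Theorem 1). Second, we derive the resulting losses for the approximate index, the relaxed problem, and the index policy itself (Theorem 2). Third, we give a linear threshold function that matches the first two losses up to a squared logarithm (Theorem 3). Last, we show that the immediate-reward function is quadratically worse (Theorem 4).

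The table gives the worst-case ratios over all finite arms. Here $C$ is an absolute constant. The upper ends require $H,h\ge2$ in the first row and $H,h\ge2^{14}$ in the second.

| Threshold function | Approximate index / Whittle index, at the stationary belief | Threshold value / optimal value, in the relaxed problem |
|---|---|---|
| Immediate reward | between $1/H$ and $40/H$ | between $1/h$ and $40/h$ |
| Best linear function | between $\frac1{8\sqrt H}$ and $\frac{C\ln^2H}{\sqrt H}$ | between $\frac1{8\sqrt h}$ and $\frac{C\ln^2h}{\sqrt h}$ |

### 1.4. Related Work

The closest work after Liu (2025) is Liu and Jia (2026). They use nonlinear $t$-step lookahead thresholds and obtain an index error of $O(\beta^t)$ as $t\to\infty$ under indexability. Krishna et al. (2026) give sufficient conditions for the optimal policy to have a monotone threshold structure. For stopping problems, Krishnamurthy (2015, Sec. 6.4) characterizes the monotone linear threshold policies and optimizes over them. To our knowledge, no worst-case ratio for the best linear threshold was known for the present model.

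For positively correlated two-state arms under the average reward criterion, Guha et al. (2010) give a $(2+\epsilon)$-approximation and show that the myopic policy can lose a factor $\Omega(N)$. Ghosh et al. (2022) show that even the exact Whittle index policy can be arbitrarily poor in general RMABs. Those examples defeat a particular rule, whereas ours must defeat every hyperplane.

Our positive result borrows two ideas. The threshold function is the value of a stopping problem of the kind underlying the Gittins index (Gittins 1979, Whittle 1980). Its price per play is chosen to balance two terms in a potential argument, as in Guha et al. (2010).

## 2. RMAB Formulation and Linear Threshold Policies

### 2.1. Beliefs, Reward and Activity

An arm is a finite, irreducible, aperiodic Markov chain $(X_t)_{t\ge0}$ with transition matrix $P$, stationary distribution $\pi$, and reward vector $B\ge0$. Different arms are independent. Distributions are row vectors, functions of the state are column vectors, and $e_x$ is the point mass at $x$.

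Write $u_t=1$ if the arm is played in slot $t$, and $u_t=0$ otherwise. A play reveals $X_t$ and earns $B(X_t)$. The belief starts at $\omega_0=\pi$. It becomes $\omega_{t+1}=e_{X_t}P$ after a play and $\omega_{t+1}=\omega_tP$ otherwise.

For a possibly randomized policy $\sigma$, define its reward and activity by

$$R(\sigma)=(1-\beta)\,\mathbb E\sum_{t\ge0}\beta^tu_tB(X_t),\qquad A(\sigma)=(1-\beta)\,\mathbb E\sum_{t\ge0}\beta^tu_t .$$

With subsidy $m$ per passive slot, its total discounted value is $H[R+m(1-A)]$.

### 2.2. Linear Thresholds and the Approximate Whittle Index

**Definition 1.** The *linear threshold policy* with vector $c\in\mathbb R^K$ plays exactly when $\omega_tc>0$. If $\pi c\ge0$, let $\sigma_c$ be the policy that plays in slot $0$ and follows this rule afterwards.

Offsets are included, because beliefs sum to one. If $\pi c>0$, the linear threshold policy is $\sigma_c$. If $\pi c\le0$, it never plays.

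Liu (2025, Definition 2) defines the approximate index of a belief $\omega$ relative to a threshold function $r$ as follows. Take the policy that plays when $r(\omega_t)>r(\omega)$. The index is the subsidy at which the two actions at $\omega$, each followed by this policy, have equal value.

We write $\hat W_c$ for this index at $\omega=\pi$ when $r(\omega)=\omega c$. Liu's algorithm uses $c=B$. The *approximate index policy* plays the $M$ arms with the largest approximate indices.

**Lemma 1.**

(a) For every policy $\sigma$, there are $b\in[0,1]$ and a policy $\sigma^\circ$ that plays in slot $0$ such that $R(\sigma)=bR(\sigma^\circ)$ and $A(\sigma)=bA(\sigma^\circ)$. Moreover, $R(\sigma^\circ)\le\pi B$ and $A(\sigma^\circ)\ge1/H$.

(b) The passive action is optimal at $\pi$ if and only if $m\ge W$, where $W=\sup_{\sigma:A(\sigma)>0}R(\sigma)/A(\sigma)$.

(c) $\hat W_c=R(\sigma_{c'})/A(\sigma_{c'})$, where $c'=c-(\pi c)\mathbf 1$.

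Thus both the Whittle index $W$ of the stationary belief and its approximation are well defined for every arm, without any indexability assumption. All proofs are in the e-companion.

### 2.3. The Relaxed Problem

Whittle's relaxation has the normalized value

$$\mathrm{Rel}=\sup\Big\{\sum_{n=1}^NR(\sigma_n):\ \sum_{n=1}^NA(\sigma_n)\le M\Big\}.$$

Since rewards are nonnegative, the inequality constraint gives the same value as Whittle's equality.

Let $\mathrm{Lin}$ be this supremum when each $\sigma_n$ is a linear threshold policy whose vector may be drawn at random before slot $0$. The vectors may depend on the whole instance, including $\beta$, $M$ and $N$. Let $\mathrm{Myo}$ be the supremum when the vectors must have the form $B_n-\theta\mathbf 1$, where $B_n$ is the reward vector of arm $n$.

## 3. A Lower Bound for All Linear Thresholds

### 3.1. The Arm

Fix an integer $J\ge5$ and put

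$$k=2^{J+2},\qquad \phi=k^{-2},\qquad D=Jk,\qquad L_j=2^jk\quad(0\le j\le J+1).$$

In particular, $L_J=k^2/4$. The arm has $(J+1)(k+1)$ states:

- *idle* states $C_1,\dots,C_D,C_\infty$;
- *funnel* states $F_J,\dots,F_1$;
- *line* states $Q_1,\dots,Q_k$.

The reward is $1$ at $Q_k$ and $0$ elsewhere. Define a distribution on the idle states by

$$\nu(C_d)=\tfrac1k\big(1-\tfrac1k\big)^{d-1}\quad(d\le D),\qquad \nu(C_\infty)=\big(1-\tfrac1k\big)^{D}\le e^{-J}\le\tfrac1k .$$

From any idle state, the chain jumps to $F_J$ with probability $\phi$. With the remaining probability, it moves as follows:

- $C_d$ moves to $C_{d-1}$, for $2\le d\le D$.
- $C_\infty$ moves to $C_D$ with probability $1/k$ and otherwise stays.
- $C_1$ moves to $Q_1$ with probability $1/k$ and otherwise to a state drawn from $\nu$.

State $F_j$ moves to $F_{j-1}$ with probability $1/L_j$ and otherwise stays, where $F_0$ means $Q_1$. State $Q_i$ moves to $Q_{i+1}$ for $i<k$, and $Q_k$ moves to a state drawn from $\nu$. The chain is irreducible and aperiodic.

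An *excursion* is a maximal run of non-idle slots. It is *long* if it starts at $F_J$ and *short* if it starts at $Q_1$. Each excursion contains exactly one slot with a reward.

### 3.2. The Loss from Linearization

**Theorem 1.** Suppose $H\ge k^2$. The arm above has the following properties.

(a) For every $c$ with $\pi c\ge0$, we have $R(\sigma_c)\le\dfrac{250}{k}A(\sigma_c)$.

(b) There is a search routine that can be started in any fixed slot $s$, ignores earlier observations, and makes at most $80J^2$ plays, all within $2k^2$ slots. Its expected discounted reward is at least $\beta^s/256$.

**Remark.** Three features of the arm work together.

- A long excursion gives about $k^2$ slots of warning, so it can be followed with few plays. But every funnel state lasts at least $2k$ slots on average, and a hyperplane that keeps playing there is wasteful.
- A hyperplane that plays on many line states is wasteful too. One that plays on only a few must give them large weights in order to react to the funnel at all.
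- After an idle state $C_d$ is observed, a possible short excursion sends mass about $1/k$ down the line. This is about $k$ times the stationary mass of a line state, so a large weight triggers a premature play. Because $\nu$ is geometric, the idle part of the belief retains no trace of the countdown that could cancel this signal.

**Theorem 2.** There is an absolute constant $C$ such that the following hold.

(a) For every $H\ge2^{14}$, some arm with $O(\sqrt H\log H)$ states has $W>0$ and $\sup_c\hat W_c\le\dfrac{C\ln^2H}{\sqrt H}\,W$.

(b) For all $\beta,M,N$ with $h\ge2^{14}$, some instance with $N$ identical arms has $\mathrm{Rel}>0$ and $\mathrm{Lin}\le\dfrac{C\ln^2h}{\sqrt h}\,\mathrm{Rel}$.

(c) For every $H\ge2^{14}$, there is an instance with $M=1$ and $N\le H+1$ on which the approximate index policy earns at most a $C\ln^4H/\sqrt H$ fraction of the optimal reward. This holds for every choice of linear threshold functions, with the constraint enforced in each slot.

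In terms of the number $K$ of states, the loss factor in (a) and (b) is $\Omega(K/\log^3K)$. We have not optimized the constants, so the theorem should be read asymptotically.

## 4. Threshold Functions and Their Guarantees

### 4.1. A Matching Threshold Function

Fix $\kappa\in[2,H]$ and $\lambda>0$, and put $\gamma=\beta(1-1/\kappa)$. Let $\psi$ be the unique solution of the contraction equation

$$\psi=(B-\lambda\mathbf 1+\gamma P\psi)^+. \tag{1}$$

Thus $\psi(x)$ is the value of playing without interruption from state $x$, at price $\lambda$ per play and discount $\gamma$, with the option to stop. This is a fully observed stopping problem on $K$ states.

**Lemma 2.**

(a) Every policy satisfies $R\le\lambda\kappa A+4\pi\psi/\kappa$.

(b) If $\lambda/\gamma\le\theta\le\pi\psi$, the policy $\sigma_{\psi-\theta\mathbf 1}$ satisfies $R\ge\lambda A+(\pi\psi-\theta)/\kappa$.

Part (a) says that any efficient policy forces $\pi\psi$ to be large. Part (b) turns a large $\pi\psi$ into an efficient hyperplane. Each step costs a factor of order $\kappa$, which is the source of the square root.

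**Theorem 3.** Every arm has a vector $c$ with $\hat W_c\ge W/(8\sqrt H)$. Every instance, with possibly different arms, satisfies $\mathrm{Lin}\ge\mathrm{Rel}/(8\sqrt h)$.

### 4.2. The Immediate-Reward Threshold

**Theorem 4.** Every arm satisfies $\hat W_B\ge W/H$, and every instance satisfies $\mathrm{Myo}\ge\mathrm{Rel}/h$.

For $H\ge2$ and $h\ge2$ respectively, there are three-state examples with $\hat W_B\le40W/H$ and $\mathrm{Myo}\le40\,\mathrm{Rel}/h$. For $H\ge2$, there is also an instance with $M=1$ and at most three states per arm on which the approximate index policy with $c=B$ earns at most a $176/H$ fraction of the optimal reward.

The example is a slowly moving version of the familiar arm with a rare, large reward.

## 5. Conclusion and Future Work

With stationary initial beliefs, replacing the immediate reward by the stopping value (1) improves the worst-case guarantee of linearization from order $1/H$ to order $1/\sqrt H$. No other hyperplane improves it by more than a squared logarithm. Further progress within relaxed indexability therefore requires nonlinear threshold functions.

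Several questions remain. We do not know whether the logarithms are needed, or whether the loss of the best hyperplane is bounded for fixed $K$. Theorem 3 covers the stationary belief and the relaxed problem; it does not give a guarantee for other initial beliefs or for the index policy under the per-slot constraint. It would also be useful to know how many linear inequalities are needed for a constant fraction of the relaxed optimum.

## References

Ghosh A, Nagaraj D, Jain M, Tambe M (2022) Indexability is not enough for Whittle: Improved, near-optimal algorithms for restless bandits. arXiv:2211.00112.

Gittins JC (1979) Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. B* 41(2):148–177.

Guha S, Munagala K, Shi P (2010) Approximation algorithms for restless bandit problems. *J. ACM* 58(1):Article 3.

Krishna A, Meshram R, Kaza KR (2026) Optimal threshold type policies for partially observable restless bandits. arXiv:2609.13886.

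Krishnamurthy V (2015) Structural results for partially observed Markov decision processes. arXiv:1512.03873.

Liu K (2025) Relaxed indexability and index policy for partially observable restless bandits. *Management Sci.* 71(12):10106–10121. arXiv:2107.11939.

Liu K, Jia Q (2026) From relaxed indexability to exact indexability: A $t$-step approach for partially observable restless bandits. arXiv:2608.24167.

Liu K, Zhao Q (2010) Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access. *IEEE Trans. Inform. Theory* 56(11):5547–5567.

Whittle P (1980) Multi-armed bandits and the Gittins index. *J. Roy. Statist. Soc. B* 42(2):143–149.

Whittle P (1988) Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* 25A:287–298.

---

# E-Companion: Proofs of Lemmas and Theorems

## EC.1. Proof of Lemma 1

(a) The time $\tau$ of the first play is independent of the chain. Put $b=\mathbb E\beta^\tau$; the case $b=0$ is trivial. Let $\sigma^\circ$ draw $t$ with probability $\beta^t\Pr(\tau=t)/b$, and then act as $\sigma$ would given $\tau=t$, but $t$ slots earlier. Stationarity gives the two identities and $R(\sigma^\circ)\le\pi B$. The play in slot $0$ gives $A(\sigma^\circ)\ge1-\beta$.

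(b) Since $\pi P=\pi$, the passive action is optimal at $\pi$ exactly when never playing is optimal. This means that $R-mA\le0$ for all policies.

(c) The passive action followed by the threshold policy never plays and has value $mH$. The active action followed by that policy is $\sigma_{c'}$, with value $H[R+m(1-A)]$. The two values agree exactly when $m=R/A$. ∎

## EC.2. Two Properties of the Arm

Call a measure *balanced* if its restriction to the idle states is a multiple of $\nu$. Put $q=\phi(2-\phi)$.

**Lemma EC.1.** The matrix $P$ maps balanced measures to balanced measures, and

$$\nu P=(1-q)\nu+\phi e_{F_J}+(1-\phi)\phi\,e_{Q_1}. \tag{2}$$

The stationary distribution is $\pi=\pi_I(\nu+\eta)$, where $\eta(F_j)=\phi L_j$, $\eta(Q_i)=q$ and $\pi_I\ge1/2$.

For $d\le D$, the law $e_{C_d}P^a$ is balanced if $a\ge d$. If $a<d$, it equals $(1-\phi)^ae_{C_{d-a}}$ plus a balanced measure.

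*Proof.* Start from $\nu$ and condition on no jump to $F_J$. Each idle state $x$ receives mass $(1-1/k)\nu(x)$ from the moves of states other than $C_1$. It receives $k^{-1}(1-1/k)\nu(x)$ from $C_1$. The sum is $(1-\phi)\nu(x)$, which proves (2).

The only other entrance to the idle states, from $Q_k$, also uses $\nu$. This gives the statements about balanced measures. The formula for $\pi$ follows by equating flows, and $\eta$ has total mass at most $1/2+2/k\le1$. ∎

Let $G_1,\dots,G_J$ be independent geometric variables on $\{1,2,\dots\}$ with means $L_1,\dots,L_J$. Put $\tau_j=k+\sum_{i<j}G_i$ for $1\le j\le J+1$. For $j\le J$, this is the remaining length of an excursion that has just left $F_j$. The length of a long excursion is distributed as $\tau_{J+1}$.

**Lemma EC.2.** If $\alpha=1-1/L_j$, then

$$\sum_{v\ge1}(1-\alpha)\alpha^{-v}\Pr(\tau_j\ge v)\le7. \tag{3}$$

*Proof.* The sum equals $\mathbb E\alpha^{-\tau_j}-1$. We have $\alpha^{-k}\le(1-k/L_j)^{-1}\le2$. For $i<j$, we have $\mathbb E\alpha^{-G_i}=(1-L_i/L_j)^{-1}$. Finally, $\prod_{l\ge1}(1-2^{-l})^{-1}<4$. ∎

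## EC.3. Proof of Theorem 1(a)

Fix $c$ with $\pi c\ge0$, and put $g=Pc$. Then $\pi g\ge0$. If state $x$ is observed in slot $s$ and there is no play in between, the policy plays in slot $s+a+1$ exactly when $e_xP^ag>0$.

The *rate* of a set of plays is $(1-\beta)$ times their expected discounted number. Thus $A$ is the rate of all plays.

Extend the chain stationarily to negative times. For a play in slot $t$, let $s$ be the slot of the preceding play, with $s=-\infty$ if $t=0$. Write $\Pr_t$ for probability given the observations before $t$. Under $\Pr_t$, the process after $s$ is the chain started from $X_s$, or the stationary chain if $t=0$.

We repeatedly charge a reward to a play made earlier in the same excursion, or in the same slot. This can only increase its discounted weight.

**Short excursions.** After a visit to $C_1$, the law of the chain is balanced and gives $C_1$ probability at most $1/k$. Hence any $k$ consecutive slots contain at most two visits to $C_1$ in expectation. Each visit starts a short excursion with probability at most $1/k$.

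A play is therefore the first play of a short excursion with conditional probability at most $2/k$. Short excursions contribute at most $2A/k$ to $R$.

We now distinguish four cases.

**Case 1: $g(F_j)>0$ for some $j$.** Put $\alpha=1-1/L_j$. Let $A_1$ be the rate of plays that observe a sojourn in $F_j$ for the first time. The rest of such a sojourn is played in every slot, so

$$A\ge\frac{A_1}{1-\beta\alpha}\ge kA_1 .$$

Consider a long excursion that yields a reward but is never observed in $F_j$. Charge it to its first play after leaving $F_j$. That play has $t>s+1$, which forces $X_s\ne F_j$ if $t>0$.

For any play with $t>s+1$, the conditional probability of receiving such a charge is at most

$$\sum_{s<u<t}\Pr\nolimits_t(X_u=F_j)(1-\alpha)\Pr(\tau_j\ge t-u)\le7\Pr\nolimits_t(X_t=F_j).$$

Here we used $\Pr_t(X_t=F_j)\ge\alpha^{t-u}\Pr_t(X_u=F_j)$ and (3). If such a play observes $F_j$, it is counted in $A_1$. Long excursions therefore contribute at most $8A_1$, and $R\le10A/k$.

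**Case 2: $g(Q_i)>0$ for at least $k/4$ values of $i$.** Consider the first play on the line in each long excursion. Let $A_2$ be the rate of those that observe some $Q_l$ with $l\le k/8$.

After such a play, the belief is a point mass for the rest of the excursion. The policy then plays at $Q_{i+1}$ whenever $l\le i<k$ and $g(Q_i)>0$. There are at least $k/4-l\ge k/8$ such indices, so

$$A\ge\beta^k(k/8)A_2\ge kA_2/16.$$

Let $p_i$ be the conditional probability that a given play is the first line play of a long excursion and observes $Q_i$. Then $p_i=\Pr_t(X_{t-i}=F_1)/L_1$ if $t-i\ge s$, and $p_i=0$ otherwise. For $l\le i$,

$$p_l\ge(1-1/L_1)^kp_i\ge p_i/2 .$$

It follows that $\sum_ip_i\le15\sum_{l\le k/8}p_l$. Long excursions contribute at most $15A_2$, and $R\le242A/k$.

**Case 3: $\nu g=0$, and $g$ vanishes on all non-idle states.** Then $\omega g=0$ for every balanced $\omega$. After observing a non-idle state, the policy never plays again.

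Every play thus has $t=0$ or $X_s$ idle. No state moves to $Q_1$ with probability above $1/k$, so $\Pr_t(X_t=Q_k)\le1/k$. Hence $R\le A/k$.

**Case 4: none of the above.** Write $\mathcal C=\{C_1,\dots,C_D\}$.

*Step 1. After observing $C_d\in\mathcal C$, the policy plays again within $d+k+1$ slots.*

Starting from $C_d$, the probability of leaving the idle states within $a$ steps is at most

$$1/k+2\phi a. \tag{4}$$

Indeed, the end of the known countdown contributes at most $1/k$. Apart from that, each step contributes at most $q\le2\phi$ by (2).

For $1\le i\le k+1$, put $a=d+i-1\le(J+1)k$ and $y=e_{C_d}P^a$. By Lemma EC.1,

$$y=y_I\nu+\xi e_{Q_i}+z .$$

The middle term is the short excursion that may start at the end of the known countdown. It has mass $\xi=(1-\phi)^d/k\ge3/(4k)$, and it is absent when $i=k+1$. The measure $z\ge0$ is the remaining non-idle mass. By (4), $y_I\ge1-(2J+3)/k\ge3/4$.

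We claim that $z\le\frac23\eta$. Up to time $a$, the mass at $F_J$ is at most $\phi a\le\phi L_J/4$, because $k\ge16(J+1)$. If the mass at $F_{j+1}$ stays below $\phi L_{j+1}/4$, then at most $\phi/4$ enters $F_j$ per slot, so the mass at $F_j$ stays below $\phi L_j/4$. By induction, this holds at every level.

Apart from $\xi$, the mass entering $Q_1$ per slot is thus at most $\phi/4$ from $F_1$ and at most $\phi$ from $C_1$. Hence $z(Q_l)\le5\phi/4\le2q/3$ for all $l$. This proves the claim.

Define

$$S=\sum_x\eta(x)\max\{-g(x),0\},\qquad Z=\sum_{l=1}^k\max\{g(Q_l),0\}.$$

As Case 1 fails, $g\le0$ on the funnel. Therefore $\pi g\ge0$ gives $\nu g\ge S-qZ$.

Suppose $Z>0$. As Case 2 fails, some $i\le k$ has $g(Q_i)\ge4Z/k$. For this $i$,

$$yg\ge y_I(S-qZ)+\xi g(Q_i)-\tfrac23S\ge-qZ+3\phi Z>0 .$$

Suppose $Z=0$. Then $\nu g\ge S\ge0$, and $\nu g>0$ because Case 3 fails. Taking $i=k+1$ gives $yg\ge\frac34\nu g-\frac23S>0$.

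In both situations, the policy plays after $a+1\le d+k+1$ slots unless it has played sooner.

*Step 2. Types of plays.*

Say that a play has type I if $X_s\in\mathcal C$, type II if $X_s$ is non-idle or $t=0$, and type III if $X_s=C_\infty$.

By Lemma EC.1, a play of type I or II observes $C_\infty$ with probability at most $\nu(C_\infty)\le1/k$. Every maximal string of consecutive observations of $C_\infty$ begins with such a play. Hence

$$\text{type III plays that do not observe }C_\infty\text{ have rate at most }A/k. \tag{5}$$

*Step 3. The waits after observations in $\mathcal C$ are short on average.*

Let $\Gamma$ be the rate of plays observing $\mathcal C$, each weighted by the number $\ell$ of slots until the next play. For an observation of $C_d$, Step 1 gives $\ell\le\min\{\ell,d\}+k+1$.

Group the observations that belong to the same uninterrupted countdown $C_d,C_{d-1},\dots$. Within a group, the terms $\min\{\ell,d\}$ sum to at most the value of $d$ at the first observation.

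For a play of type I or II, the part of the belief corresponding to a new countdown is balanced. Such a play therefore starts a group with expected contribution at most $\sum_{d\le D}d\,\nu(C_d)\le k$. By (5), groups started by type III plays contribute at most $DA/k=JA$. Consequently,

$$\Gamma\le(k+1)A+kA+JA\le3kA .$$

*Step 4. Exits from $\mathcal C$ and entries into $\mathcal C$ are rare.*

Let $A_{\rm out}$ be the rate of type I plays that observe a state outside $\mathcal C$. By (4) and the bound on observing $C_\infty$,

$$A_{\rm out}\le2A/k+2\phi\Gamma\le8A/k .$$

Let $A_{\rm in}$ be the rate of type II plays that observe $\mathcal C$. Each begins a maximal string of observations in $\mathcal C$, say at $t_0<\dots<t_{r-1}$. The next play, at $t_r$, is counted in $A_{\rm out}$, and

$$\beta^{t_0}\le\beta^{t_r}+(1-\beta)\sum_{i<r}\beta^{t_i}(t_{i+1}-t_i).$$

For an infinite string, read $\beta^{t_r}$ as $0$. Since $1-\beta\le\phi$, we obtain

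$$A_{\rm in}\le A_{\rm out}+\phi\Gamma\le11A/k.$$

*Step 5. Counting rewards.*

Charge each reward to the first play of its excursion. Such plays have rate at most $A_{\rm out}$ among type I, and at most $A/k$ among type III by (5).

For a type II play, the law of $X_u$ is balanced for all $u\ge s$. Put $\alpha=1-1/L_{J+1}=1-2\phi$. By (2), idle mass starts an excursion with probability $q\le1-\alpha$ per slot, and

$$\Pr\nolimits_t(X_t\text{ idle})\ge\alpha^{t-u}\Pr\nolimits_t(X_u\text{ idle}).$$

Excursion lengths are stochastically at most $\tau_{J+1}$. By (3), the play is the first of an excursion with probability at most

$$\sum_{s\le u<t}\Pr\nolimits_t(X_u\text{ idle})(1-\alpha)\Pr(\tau_{J+1}\ge t-u)\le7\Pr\nolimits_t(X_t\text{ idle})\le8\Pr\nolimits_t(X_t\in\mathcal C).$$

Therefore $R\le A_{\rm out}+A/k+8A_{\rm in}\le97A/k$. This completes all four cases. ∎

## EC.4. Proof of Theorem 1(b)

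Put $\Delta_j=\lfloor L_{j-1}/(4J)\rfloor$, so that $\Delta_j\ge L_j/(16J)$. The routine plays once and stops unless it observes $F_J$. Otherwise it continues as follows:

- After observing $F_j$, it plays again $\Delta_j$ slots later.
- After observing $Q_i$ with $i<k$, it plays again when the chain reaches $Q_k$.
- It stops on observing $Q_k$ or an idle state, or after using $80J^2$ plays or $2k^2$ slots.

The first observation is $F_J$ with probability $\pi(F_J)\ge1/8$. Condition on this event, and let $G_J,\dots,G_1$ be the sojourn lengths, counting $G_J$ from the starting slot.

With probability at least $3/4$, we have $G_{j-1}\ge\Delta_j$ for all $2\le j\le J$, since each inequality fails with probability at most $1/(4J)$. Also $\Delta_1\le k$. On this event, the routine without its two caps observes every funnel level and the line, and it collects the reward.

It then uses at most $2+\sum_j(1+G_j/\Delta_j)$ plays and $k+\sum_jG_j$ slots. These two quantities have means at most $20J^2$ and $k^2/2$. By Markov's inequality, each exceeds its cap with probability at most $1/4$.

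The routine therefore succeeds with probability at least $\frac18\cdot\frac14$. Finally, $\beta^{2k^2}\ge(1-k^{-2})^{2k^2}\ge1/8$. ∎

## EC.5. Proof of Theorem 2

Let $x=H$ in (a) and (c), and let $x=h$ in (b). Choose the largest $J$ with $k^2\le x$. Then $5\le J\le\ln x$, $x<4k^2$, and $H\ge k^2$.

(a) Lemma 1 and Theorem 1 give $\hat W_c\le250/k$ for every $c$. One run of the routine gives $W\ge1/(20480J^2)$.

(b) Take $N$ copies of the arm. Theorem 1(a) is linear in $R$ and $A$, so it also holds for random choices of $c$. Hence $\mathrm{Lin}\le250M/k$.

Now start the routine in slots $0,2k^2,4k^2,\dots$, and put

$$\Lambda=\frac{1-\beta}{1-\beta^{2k^2}}\ge\frac1{2k^2}.$$

This policy has $R\ge\Lambda/256$ and $A\le80J^2\Lambda$. On each arm, use it with probability $(M/N)/(80J^2\Lambda)$, and otherwise never play. This probability is at most one because $M/N\le k^{-2}$. We obtain $\mathrm{Rel}\ge M/(20480J^2)$.

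(c) Take $k^2$ copies of the arm, together with a *safe arm* whose rewards are i.i.d. with mean $251/k$. The safe arm's belief is always stationary, and its approximate index is $251/k$. An unplayed copy has index at most $250/k$. The index policy thus plays the safe arm forever and earns $251H/k\le1004k$.

For a better policy, put $p=1/(2(80J^2)^2)$. Independently for $0\le i<k^2$, start the routine on copy $i$ in slot $i$ with probability $p$. If several routines request the same slot, abandon all of them. Play the safe arm in unused slots.

To analyze this policy, imagine that all routines run without interference. They are then independent, and their laws are time shifts of one another. The expected number of requests in any fixed slot is thus at most $80J^2p$.

Given the course of one routine, the probability that another requests one of its slots is at most $(80J^2)^2p=1/2$. If none does, that routine also runs unchanged in the real system. The expected discounted reward is therefore at least

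$$\sum_{i<k^2}\frac{\beta^ip}{512}\ge\frac{k^2p}{2048}.$$

The ratio of the two rewards is $O(J^4/k)$. ∎

## EC.6. Proof of Lemma 2

(a) Draw all the policy's randomness before slot $0$. Let $T_t$ be the time of the first play at or after $t$. Passive slots reveal nothing, so $T_t$ is determined by the information available before slot $t$.

Put $w_t=\gamma^{T_t-t}$, with $w_t=0$ if $T_t=\infty$. Then

$$u_t\le w_t\le1,\qquad w_{t-1}\ge\gamma w_t,\qquad \sum_t\beta^tw_t\le\kappa\sum_t\beta^tu_t .$$

The last inequality follows by summing a geometric series with ratio $\gamma/\beta=1-1/\kappa$ backwards from each play.

By (1), $B\le\lambda\mathbf 1+\psi-\gamma P\psi$. Since $B\ge0$ and $\mathbb E[w_t(P\psi)(X_t)]=\mathbb E[w_t\psi(X_{t+1})]$, we get

$$R\le\lambda\kappa A+(1-\beta)\,\mathbb E\Big[w_0\psi(X_0)+\sum_{t\ge1}\beta^t\Big(w_t-\frac\gamma\beta w_{t-1}\Big)\psi(X_t)\Big].$$

Each coefficient in the sum satisfies

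$$w_t-\frac\gamma\beta w_{t-1}\le1-\frac{\gamma^2}\beta\le(1-\beta)+\frac2\kappa\le\frac3\kappa .$$

Now use $\psi\ge0$, $\mathbb E\psi(X_t)=\pi\psi$ and $1-\beta\le1/\kappa$.

(b) Put $z_t=(\omega_t\psi-\theta)^+$. The policy satisfies $u_t\omega_t\psi=\theta u_t+z_t$ for all $t$, including $t=0$. We claim that

$$u_tB(X_t)\ge u_t\big[\psi(X_t)+\lambda-\gamma\theta\big]-\gamma z_{t+1}. \tag{6}$$

This is clear if $u_t=0$. If $u_t=1$ and $\psi(X_t)=0$, it follows from $\lambda\le\gamma\theta$. If $u_t=1$ and $\psi(X_t)>0$, then (1) gives

$$B(X_t)=\psi(X_t)+\lambda-\gamma(P\psi)(X_t),$$

and $(P\psi)(X_t)=\omega_{t+1}\psi\le\theta+z_{t+1}$. This proves (6).

Taking expectations in (6) yields

$$\mathbb E[u_tB(X_t)]\ge\lambda\,\mathbb Eu_t+\mathbb Ez_t-\gamma\,\mathbb Ez_{t+1}.$$

Multiply by $(1-\beta)\beta^t$ and sum over $t$ to obtain

$$R\ge\lambda A+\Big(1-\frac\gamma\beta\Big)(1-\beta)\sum_t\beta^t\,\mathbb Ez_t .$$

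Since $\mathbb E\omega_t=\pi$, we have $\mathbb Ez_t\ge\pi\psi-\theta$. The result follows. ∎

## EC.7. Proof of Theorem 3

If $H<16$, or $h<16$ for the second claim, the first sentence of Theorem 4 suffices. Its proof does not use the present theorem. We also omit the trivial cases $W=0$ and $\mathrm{Rel}=0$.

*The index.* Take $\kappa=4\sqrt H\le H$ and $\lambda=W/(2\kappa)$. Then $\gamma\ge1/2$. Apply Lemma 2(a) to a policy that plays in slot $0$ and has $R/A\ge W/2$. It gives

$$\pi\psi\ge\frac{\kappa A}{4}\Big(\frac RA-\frac W2\Big)\ge\frac{\kappa}{4H}\Big(\frac RA-\frac W2\Big).$$

By Lemma 1, we may let $R/A$ tend to $W$. Hence $\pi\psi\ge\kappa W/(8H)=4\lambda\ge\lambda/\gamma$. Lemma 2(b) with $\theta=\pi\psi$ now gives

$$\hat W_\psi\ge\lambda=\frac W{8\sqrt H}.$$

*The relaxed problem.* Take feasible policies with total reward $R^*>0$. By Lemma 1(a), write their rewards and activities as $b_nR_n^\circ$ and $b_nA_n^\circ$. Since $A_n^\circ\ge1/H$,

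$$\sum_nb_n\le\min\{N,MH\}=Mh .$$

Put $\kappa=4\sqrt h\le H$, $\lambda=R^*/(2\kappa M)$ and $\theta=\lambda/\gamma\le2\lambda$. Let $\psi_n$ solve (1) for arm $n$. Let $\hat R_n$ and $\hat A_n$ belong to the linear threshold policy with vector $\psi_n-\theta\mathbf 1$. Lemma 2 gives

$$\hat R_n-\lambda\hat A_n\ge\frac{\pi_n\psi_n-\theta}{\kappa}\ge\frac{R_n^\circ-\lambda\kappa A_n^\circ}{4}-\frac{2\lambda}{\kappa}.$$

If $\pi_n\psi_n\le\theta$, the policy never plays and the first inequality is trivial.

Use this policy on arm $n$ with probability $b_n$, and otherwise never play that arm. The total reward $\hat R$ and activity $\hat A$ satisfy

$$\hat R-\lambda\hat A\ge\frac{R^*-\lambda\kappa M}{4}-\frac{2\lambda Mh}{\kappa}=\frac{R^*}{16}.$$

If $\hat A\le M$, this solution is feasible and earns at least $R^*/16\ge R^*/(8\sqrt h)$. Otherwise, multiply all the probabilities by $M/\hat A$. The resulting solution is feasible and earns at least $\lambda M=R^*/(8\sqrt h)$. ∎

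## EC.8. Proof of Theorem 4

*The guarantees.* Every play used in computing $\hat W_B$ has conditional expected reward at least $\pi B$. Lemma 1 gives $W\le H\pi B$, so $\hat W_B\ge W/H$.

For the relaxed problem, take any feasible solution and define $b_n$ as in EC.7, so that $\sum_nb_n\le Mh$. With probability $b_n/h$, play arm $n$ forever, and otherwise never play it. Both choices are thresholds on the immediate reward. This solution is feasible and earns $\sum_nb_n\pi_nB_n/h$, which is at least a $1/h$ fraction of the given solution's reward.

*The examples.* For $2\le x\le H$, take states $0,1,2$ with

$$\pi=\Big(\frac23-\frac1x,\ \frac13,\ \frac1x\Big),\qquad B=(0,2,x)^{\mathsf T},\qquad P=\beta I+(1-\beta)\mathbf 1\pi .$$

Then $\pi B=5/3$. For any $\theta\le5/3$, the policy $\sigma_{B-\theta\mathbf 1}$ keeps playing as long as it observes state $1$. Hence

$$A\ge\frac{1-\beta}{3(1-\beta^2)}\ge\frac16 .$$

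Since $R\le5/3$, this policy has $R\le10A$. A linear threshold policy with $\theta\ge5/3$ never plays. Thus $\hat W_B\le10$, and $\mathrm{Myo}\le10M$ for $N$ copies of the arm.

Now play in slot $0$ and continue only while state $2$ is observed. With $G=1/(1-\beta P_{22})\in[H/2,H]$, this policy has

$$R\ge(1-\beta)G\ge\tfrac12,\qquad A=(1-\beta)(1+\beta G/x)\le2/x .$$

For $x=H$, we obtain $W\ge H/4$. For $x=h$, use this policy on each arm with probability $Mh/(2N)$ to obtain $\mathrm{Rel}\ge Mh/4$.

Finally, take $M=1$, $\lceil H\rceil$ copies with $x=H$, and a two-state safe arm with i.i.d. rewards of mean $11$. The approximate index policy plays the safe arm forever and earns $11H$.

A competing policy tries a new copy in each slot until it observes state $2$, and then plays that copy forever. With probability at least $1-1/e>1/2$, it succeeds in a slot $t<H$, where $\beta^t\ge1/4$. From that slot on, its expected discounted reward is at least $H/(1-\beta^2)\ge H^2/2$. The optimum is therefore at least $H^2/16$, and the ratio is at most $176/H$. ∎
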